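\documentclass[journal,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A short proof of the small-gain convergence theorem for the partition-based distributed Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The partition-based distributed Kalman filter of Farina and Carli obtains its gains from a set of coupled Riccati recursions. Their main theorem states that, if the local dynamic matrices are invertible and a small-gain condition holds, the recursions converge from three specific initializations. In this paper we give a shorter, self-contained proof. We write down a constant upper bound, made of scaled local Gramians, and check in a single chain of inequalities that one step of the recursion preserves it. No estimate along trajectories is needed. The same computation shows that the theorem remains true under a strictly weaker small-gain condition.
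\end{abstract}

\section{Introduction}
Power grids, water networks and vehicle fleets are made of many interacting units, and are often too large to be monitored from one place. In \emph{partition-based estimation} each unit reconstructs only its own state, using its measurements and the data sent by its neighbors. Available schemes rely on Kalman filtering \cite{KhanMoura}, on moving horizon estimation \cite{FFS}, or on observers designed for plug and play (PnP) operation \cite{Riverso}.

The distributed Kalman filter (DKF) of Farina and Carli \cite{FC} replaces the centralized error covariance by a block-diagonal bound, whose blocks obey coupled Riccati recursions. The main result of \cite{FC}, its Theorem~1, establishes convergence of these recursions from three initializations, when the local dynamic matrices are invertible and a small-gain condition holds. The proof shows that the iterates increase and are bounded, and most of the effort goes into boundedness \cite[Lemma~4]{FC}. There, each iterate is split into a local part and a coupling part, and the local update is inverted to express one through the other. The recursion is then unrolled into convolution sums, these are bounded by running maxima of norms, and the small-gain results of \cite{DRW07} are invoked. We know of no other proof of the theorem.

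Among later works, \cite{Boem} studies covariance bounds for Luenberger-type estimators used in fault detection. The paper \cite{Hu} treats a closely related recursion with different weights. It characterizes boundedness by a linear matrix inequality, through the spectral radius of a linear operator, and derives from it a distributed sufficient condition. It also obtains convergence from any initial condition, in a setting where each subsystem is reachable from its noise. Theorem~1 of \cite{FC} does not require reachability, and its assumptions do not give convergence from every initial condition (see Remark~\ref{rem:init}).

In this paper we prove that theorem in full, with a much shorter boundedness argument. We exhibit a constant bound which the recursion cannot cross. It is checked in one time step, by the computation \eqref{eq:key}, and it replaces all the steps listed above. The whole proof uses a completion of squares, two geometric series, and the convergence of bounded monotone sequences. As a by-product, the small-gain condition can be weakened.

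The general tools are classical. Comparing a Riccati iteration with a fixed-gain linear one, and concluding by monotonicity, goes back at least to Wonham \cite{Wonham}; see also \cite{Sinopoli,CFM}. Weighting local Lyapunov functions by means of an aggregate matrix is a standard device for large-scale systems \cite{Siljak,DRW10,Sootla}. The monotonicity argument and the check of the initializations are essentially those of \cite{FC}. Our contribution is the explicit bound of Lemma~\ref{lem:bound}, built on the very gain matrix that appears in \cite{FC}.

Section~\ref{sec:dkf} recalls the filter, and Section~\ref{sec:conv} states the theorem and the bound. PnP operations are covered in Section~\ref{sec:pnp}, two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. The proofs are collected in Appendix~\ref{app:proofs}.

\medskip
\noindent\textbf{Notation}\\
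For symmetric matrices, $X\leq Y$ (respectively, $X<Y$) means that $Y-X$ is positive semidefinite (respectively, definite). For tuples $\mathbf{P}=(P_1,\dots,P_M)$, inequalities are read block by block. We write $\|\cdot\|$ for the spectral norm and $\sigma(\cdot)$ for the spectral radius. As in \cite{FC},
\begin{align*}
\mathcal{R}(P,A,C,Q,R)&=APA^T-APC^T(CPC^T+R)^{-1}CPA^T+Q,\\
\mathcal{L}(P,A,C,R)&=APC^T(CPC^T+R)^{-1}.
\end{align*}
All comparisons with \cite{FC}, and its statement numbers, refer to the arXiv version.

\section{The distributed Kalman filter}
\label{sec:dkf}
\subsection{Statement of the problem}
The plant consists of the subsystems
\begin{equation*}
x_i(k+1)=\sum_{j=1}^M A_{ij}x_j(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k),\qquad i=1,\dots,M,
\end{equation*}
with $x_i\in\mathbb{R}^{n_i}$ and $y_i\in\mathbb{R}^{p_i}$. The noises $w_i$ and $v_i$ are white, zero-mean and mutually uncorrelated, with covariances $Q_i\geq0$ and $R_i>0$. Let $\varsigma_j$ be the number of indices $i$ such that $A_{ij}\neq0$. We take $A_{jj}\neq0$, as implied by Assumption~\ref{ass:inv} below, so that $\varsigma_j\geq1$. The scaled matrices are
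$$\tilde A_{ij}=\sqrt{\varsigma_j}\,A_{ij},\qquad \tilde C_j=\sqrt{\varsigma_j}\,C_j,\qquad \tilde R_j=\varsigma_jR_j .$$

\subsection{Distributed prediction scheme}
The DKF predictor of subsystem $i$ is
$$\hat x_i(k+1)=\sum_{j=1}^M\Big\{A_{ij}\hat x_j(k)+\mathcal{L}(P_j(k),A_{ij},C_j,R_j)\big(y_j(k)-C_j\hat x_j(k)\big)\Big\}.$$
The matrices $P_i(k)$ evolve according to $\mathbf{P}(k+1)=\mathcal{T}(\mathbf{P}(k))$, $k\geq1$, where the $i$-th block of the map $\mathcal{T}$ is
\begin{equation}
\label{eq:T}
\mathcal{T}_i(\mathbf{P})=Q_i+\sum_{j=1}^M\mathcal{R}(P_j,\tilde A_{ij},\tilde C_j,0,\tilde R_j)
=Q_i+\sum_{j=1}^M\varsigma_j\,\mathcal{R}(P_j,A_{ij},C_j,0,R_j).
\end{equation}
Terms with $A_{ij}=0$ vanish, so only data from neighbors are used. The question is whether $\mathbf{P}(k)$ converges.

\subsection{Main properties}
The only property of the Riccati update that we need is the familiar optimality of the Kalman gain.

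\begin{lemma}
\label{lem:opt}
For all $\mathbf{P}\geq0$ and all matrices $K_{ij}\in\mathbb{R}^{n_i\times p_j}$,
\begin{equation}
\label{eq:opt}
\mathcal{T}_i(\mathbf{P})\leq Q_i+\sum_{j=1}^M\Big\{(\tilde A_{ij}-K_{ij}\tilde C_j)P_j(\tilde A_{ij}-K_{ij}\tilde C_j)^T+K_{ij}\tilde R_jK_{ij}^T\Big\},
\end{equation}
with equality for $K_{ij}=\mathcal{L}(P_j,\tilde A_{ij},\tilde C_j,\tilde R_j)$. Each summand in \eqref{eq:T} is positive semidefinite, and $\mathcal{T}$ is monotone: $0\leq\mathbf{P}\leq\mathbf{P}'$ implies $\mathcal{T}(\mathbf{P})\leq\mathcal{T}(\mathbf{P}')$.\hfill$\square$
\end{lemma}

\section{Convergence using small-gain arguments}
\label{sec:conv}
\subsection{The convergence theorem}
The four assumptions below are those of \cite{FC}, in the same order.

\begin{assumption}
\label{ass:inv}
The matrices $A_{11},\dots,A_{MM}$ are nonsingular.
\end{assumption}

The next two concern a single subsystem $i$, and serve only to define initial conditions.

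\begin{assumption}
\label{ass:loc1}
The pair $(A_{ii},C_i)$ is detectable and the pair $(A_{ii},Q_i^{1/2})$ is stabilizable.
\end{assumption}

\begin{assumption}
\label{ass:loc2}
The pair $(\tilde A_{ii},\tilde C_i)$ is detectable and the pair $(\tilde A_{ii},Q_i^{1/2})$ is stabilizable.
\end{assumption}

Under Assumption~\ref{ass:loc1} and Assumption~\ref{ass:loc2}, respectively, $\bar P_i^N$ and $\tilde P_i^N$ denote the unique positive semidefinite solutions \cite{AM} of
$$\bar P_i^N=\mathcal{R}(\bar P_i^N,A_{ii},C_i,Q_i,R_i),\qquad \tilde P_i^N=\mathcal{R}(\tilde P_i^N,\tilde A_{ii},\tilde C_i,Q_i,\tilde R_i).$$

Given gains $\bar L_i\in\mathbb{R}^{n_i\times p_i}$ and nonsingular matrices $H_i\in\mathbb{R}^{n_i\times n_i}$, set
$$\hat F_i=H_i(\tilde A_{ii}-\bar L_i\tilde C_i)H_i^{-1},\qquad B_{ij}=H_iA_{ij}A_{jj}^{-1}H_j^{-1}.$$
Thus $B_{ii}=I$, and $B_{ij}$ is the matrix written $\hat A_{ij}\hat A_{jj}^{-1}$ in \cite{FC}. If $\sigma(\hat F_i)<1$, take $\mu_i\geq1$ and $\lambda_i\in[0,1)$ such that $\|\hat F_i^h\|\leq\mu_i\lambda_i^h$ for all $h\geq0$. The gain matrix $\Gamma=[\gamma_{ij}]$ is given by
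\begin{equation}
\label{eq:Gamma}
\gamma_{ii}=0,\qquad \gamma_{ij}=s_i\|B_{ij}\|^2\quad(j\neq i),\qquad\text{where}\quad s_i=\frac{\mu_i^2}{1-\lambda_i^2}.
\end{equation}

\begin{assumption}
\label{ass:sg}
The above quantities can be chosen so that (i) $\sigma(\hat F_i)<1$ for every $i$, and (ii) $\sigma(\Gamma)<1$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:inv} and~\ref{ass:sg} hold. Then $\mathbf{P}(k)$ is bounded for every $\mathbf{P}(1)\geq0$. If moreover $\mathbf{P}(1)\leq\mathcal{T}(\mathbf{P}(1))$, then $\mathbf{P}(k)$ converges to some $\bar{\mathbf{P}}\geq0$ with $\bar{\mathbf{P}}=\mathcal{T}(\bar{\mathbf{P}})$. In particular, it converges if each subsystem $i$ starts in one of these ways:
\begin{enumerate}[a.]
\item $P_i(1)=0$;
\item $P_i(1)=\bar P_i^N$, provided that subsystem $i$ satisfies Assumption~\ref{ass:loc1};
\item $P_i(1)=\tilde P_i^N$, provided that subsystem $i$ satisfies Assumption~\ref{ass:loc2}.\hfill$\square$
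\end{enumerate}
\end{theorem}

Theorem~1 of \cite{FC} is the last assertion, in the case where all subsystems make the same choice.

\begin{remark}
\label{rem:init}
Some restriction on $\mathbf{P}(1)$ is needed for convergence. Take $M=1$, $A_{11}=\left[\begin{smallmatrix}0&-2\\2&0\end{smallmatrix}\right]$, $C_1=R_1=I$ and $Q_1=0$. Assumptions~\ref{ass:inv} and~\ref{ass:sg} hold, with $\bar L_1=A_{11}$ and $\Gamma=0$, but $\mathcal{T}$ exchanges $\mathrm{diag}(3,0)$ and $\mathrm{diag}(0,3)$.
\end{remark}

\subsection{An explicit invariant bound}
Each half of Assumption~\ref{ass:sg} makes one geometric series converge. With $s=(s_1,\dots,s_M)^T$, these are
\begin{equation}
\label{eq:series}
\Sigma_i=\sum_{h\geq0}\hat F_i^h(\hat F_i^h)^T\geq I,\qquad \nu=\sum_{h\geq0}\Gamma^hs .
\end{equation}
The vector $\nu$ has nonnegative entries. Our bound is a multiple of the tuple $\mathbf{U}=(U_1,\dots,U_M)>0$ defined by
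\begin{equation}
\label{eq:U}
U_i=\theta_i\,H_i^{-1}\Sigma_i(H_i^{-1})^T,\qquad \theta_i=1+\sum_{j\neq i}\|B_{ij}\|^2\nu_j .
\end{equation}

\begin{lemma}
\label{lem:bound}
Under Assumptions~\ref{ass:inv} and~\ref{ass:sg}, $\mathcal{T}(\beta\mathbf{U})\leq\beta\mathbf{U}$ for all sufficiently large $\beta>0$.\hfill$\square$
\end{lemma}

The weights have a simple meaning. One step of the local closed loop lowers $\theta_i\Sigma_i$ by exactly $\theta_iI$. In the expression of $\theta_i$, the term $1$ absorbs the noise, and the sum absorbs the contribution of the neighbors.

\begin{remark}
The inequality $\mathcal{T}(\mathbf{P})\leq\mathbf{P}$ is the design condition for the constant-gain filter of \cite[Lemma~1]{FC}, where it is addressed by iterating linear matrix inequalities. Under Assumptions~\ref{ass:inv} and~\ref{ass:sg}, Lemma~\ref{lem:bound} provides a solution at the cost of $M$ local Lyapunov equations and one $M\times M$ linear system.
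\end{remark}

The proof of Lemma~\ref{lem:bound} uses $s_i$ only as an upper bound on $\Sigma_i-I$. Taking the best such bound gives a weaker condition for free.

\begin{corollary}
\label{cor:sharp}
Let Assumptions~\ref{ass:inv} and~\ref{ass:sg}~(i) hold, and let $\Gamma^\circ$ be defined as in \eqref{eq:Gamma}, with $s_i^\circ=\|\Sigma_i-I\|$ in place of $s_i$. If $\sigma(\Gamma^\circ)<1$, all the conclusions of Theorem~\ref{thm:main} hold. Moreover, $\sigma(\Gamma^\circ)\leq(\max_i\lambda_i^2)\,\sigma(\Gamma)$.\hfill$\square$
\end{corollary}

\section{Plug and play operations}
\label{sec:pnp}
The PnP convergence results \cite[Corollaries~1 and~2]{FC} now follow by the same comparison as in that paper. When a subsystem joins or leaves, the numbers $\varsigma_j$ are updated, while the matrices $A_{ij}$, $C_i$, $Q_i$, $R_i$ of the other subsystems are unchanged.

\begin{corollary}
\label{cor:pnp}
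Let a network satisfying Assumption~\ref{ass:inv} be at a steady state $\bar{\mathbf{P}}=\mathcal{T}(\bar{\mathbf{P}})\geq0$. Suppose that one of the following events occurs, and that the other subsystems continue from $\bar P_i$:
\begin{enumerate}[(i)]
\item a subsystem is added and initialized as in a, b or c, and the enlarged network satisfies Assumptions~\ref{ass:inv} and~\ref{ass:sg};
\item a subsystem is removed.
\end{enumerate}
Then the recursion of the new network converges.\hfill$\square$
\end{corollary}

\section{Examples}
\label{sec:ex}
Two examples show that Corollary~\ref{cor:sharp} is a strict improvement. In both, $M=2$, $\varsigma_1=\varsigma_2=2$, and $\alpha>0$ is the coupling strength.

\subsection{Scalar subsystems}
Let $A_{ii}=C_i=1$ and $A_{12}=A_{21}=\alpha$. Since $s_i\geq1$, every choice of $\bar L_i$ and $H_i$ gives $\sigma(\Gamma)=\sqrt{\gamma_{12}\gamma_{21}}\geq\alpha^2$. Hence Assumption~\ref{ass:sg} fails for $\alpha\geq1$. On the other hand, $\bar L_i=1$ gives $\hat F_i=0$ and $\Gamma^\circ=0$, so Corollary~\ref{cor:sharp} applies for every $\alpha$.

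\subsection{The academic example of \cite{FC}}
Let
$$A_{ii}=A=\begin{bmatrix}0.9&0.1\\0.1&-0.9\end{bmatrix},\qquad C_i=\begin{bmatrix}1&1\end{bmatrix},\qquad A_{12}=A_{21}=\mathrm{diag}(\alpha,-\alpha).$$
We compare the two conditions for $H_i=I$. Since $A^TA=0.82\,I$, we have $\|B_{12}\|^2=\|B_{21}\|^2=\alpha^2/0.82$. The unit vector $z=(1,-1)^T/\sqrt2$ satisfies $C_iz=0$ and $z^TAz=-0.1$.

For any gain, $\hat F_iz=\sqrt2Az$. Hence $\mu_i^2\lambda_i^2\geq1.64$ and $s_i\geq1.64/(\lambda_i^2(1-\lambda_i^2))\geq6.56$. It follows that $\sigma(\Gamma)\geq8\alpha^2$, so the original condition requires $\alpha<1/\sqrt8\approx0.354$.

The gain $\bar L_i=AC_i^T/2$ gives $\hat F_i=\sqrt2Azz^T$, and $\hat F_i^h=(-0.1\sqrt2)^{h-1}\hat F_i$ for $h\geq1$. Then $s_i^\circ=1.64/0.98$ and $\sigma(\Gamma^\circ)=\alpha^2/0.49$, so Corollary~\ref{cor:sharp} applies for all $\alpha<0.7$.

\section{Conclusions}
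\label{sec:concl}
For invertible local dynamics, the small-gain condition of \cite{FC} yields a constant bound, in closed form, which the DKF recursion preserves. Together with monotonicity, this proves the convergence theorem of Farina and Carli. The same bound solves their design inequality, and its construction works under a weaker condition. Both conditions are only sufficient.

\appendices
\section{Proofs}
\label{app:proofs}

\noindent\emph{Proof of Lemma~\ref{lem:opt}}\\
Let $P\geq0$, $R>0$ and $K^*=\mathcal{L}(P,A,C,R)$. Expanding both sides shows that, for every $K$,
$$(A-KC)P(A-KC)^T+KRK^T=\mathcal{R}(P,A,C,0,R)+(K-K^*)(CPC^T+R)(K-K^*)^T.$$
Applied to each summand of \eqref{eq:T}, this gives \eqref{eq:opt} and the case of equality. Taking $K=K^*$ shows that each summand is positive semidefinite. Finally, if $\mathbf{P}\leq\mathbf{P}'$, use in \eqref{eq:opt} the gains that are optimal for $\mathbf{P}'$. The right-hand side is nondecreasing in $\mathbf{P}$, and equals $\mathcal{T}_i(\mathbf{P}')$ at $\mathbf{P}'$.\hfill$\square$

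\medskip
\noindent\emph{Proof of Lemma~\ref{lem:bound}}\\
Shifting the index in \eqref{eq:series} gives $\hat F_j\Sigma_j\hat F_j^T=\Sigma_j-I$ and $\nu=s+\Gamma\nu$. By \eqref{eq:Gamma} and \eqref{eq:U}, the second identity reads $\nu_j=s_j\theta_j$. Since $\|\Sigma_j-I\|\leq\sum_{h\geq1}\mu_j^2\lambda_j^{2h}\leq s_j$, we obtain
\begin{equation}
\label{eq:stein}
\theta_j\hat F_j\Sigma_j\hat F_j^T=\theta_j(\Sigma_j-I)\leq\nu_jI .
\end{equation}
Choose the gains $K_{ij}=A_{ij}A_{jj}^{-1}\bar L_j$. Then $\tilde A_{ij}-K_{ij}\tilde C_j=A_{ij}A_{jj}^{-1}(\tilde A_{jj}-\bar L_j\tilde C_j)$, that is,
$$H_i(\tilde A_{ij}-K_{ij}\tilde C_j)H_j^{-1}=B_{ij}\hat F_j .$$
Let $\beta>0$ be so large that $H_i\big(Q_i+\sum_jK_{ij}\tilde R_jK_{ij}^T\big)H_i^T\leq\beta I$ for all $i$. We apply \eqref{eq:opt}, then the equality in \eqref{eq:stein} for $j=i$ and the inequality for $j\neq i$, and last the definition of $\theta_i$:
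\begin{equation}
\label{eq:key}
\begin{aligned}
\beta^{-1}H_i\,\mathcal{T}_i(\beta\mathbf{U})\,H_i^T
&\leq I+\sum_{j=1}^MB_{ij}\big(\theta_j\hat F_j\Sigma_j\hat F_j^T\big)B_{ij}^T\\
&\leq I+\theta_i(\Sigma_i-I)+\sum_{j\neq i}\|B_{ij}\|^2\nu_j\,I
\;=\;\theta_i\Sigma_i\;=\;H_iU_iH_i^T .
\end{aligned}
\end{equation}
Since $H_i$ is nonsingular, $\mathcal{T}_i(\beta\mathbf{U})\leq\beta U_i$.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}}\\
Since $\mathbf{U}>0$, we can take $\beta$ in Lemma~\ref{lem:bound} so large that $\mathbf{P}(1)\leq\beta\mathbf{U}$. By monotonicity and induction, $0\leq\mathbf{P}(k)\leq\beta\mathbf{U}$ for all $k$.

If $\mathbf{P}(1)\leq\mathbf{P}(2)$, monotonicity also gives $\mathbf{P}(k)\leq\mathbf{P}(k+1)$ for all $k$. Each quadratic form $x^TP_i(k)x$ is then nondecreasing and bounded, so $P_i(k)$ converges, by polarization. The limit is a fixed point because $\mathcal{T}$ is continuous.

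It remains to check the three initializations. Keeping only the summand $j=i$ in \eqref{eq:T},
\begin{equation}
\label{eq:init}
P_i(2)\geq Q_i+\varsigma_i\,\mathcal{R}(P_i(1),A_{ii},C_i,0,R_i).
\end{equation}
The right-hand side is at least $0=P_i(1)$ in case a, is at least $P_i(1)$ in case b because $\varsigma_i\geq1$, and equals $P_i(1)$ in case c.\hfill$\square$

\medskip
This completes the proof of the theorem. We turn to the two corollaries.

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:sharp}}\\
Define $\nu$ and $\theta_i$ from $s^\circ$ and $\Gamma^\circ$. Then $\nu_j=s_j^\circ\theta_j$ and $\Sigma_j-I\leq s_j^\circ I$, so \eqref{eq:stein} holds and the two preceding proofs apply unchanged. Moreover, $s_i^\circ\leq\sum_{h\geq1}\mu_i^2\lambda_i^{2h}=\lambda_i^2s_i$. Hence $\Gamma^\circ$ is entrywise at most $(\max_i\lambda_i^2)\Gamma$, and the spectral radius is monotone on matrices with nonnegative entries.\hfill$\square$

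\medskip
\noindent\emph{Proof of Corollary~\ref{cor:pnp}}\\
Let $\mathcal{T}^+$ be the map of the new network and $\mathbf{P}^+$ its initial condition. We use the second form of \eqref{eq:T}.

In case (i), no $\varsigma_j$ decreases and a positive semidefinite summand is added. Thus $\mathcal{T}_i^+(\mathbf{P}^+)\geq\mathcal{T}_i(\bar{\mathbf{P}})=\bar P_i$ for each old subsystem, while \eqref{eq:init} covers the new one. Therefore $\mathbf{P}^+\leq\mathcal{T}^+(\mathbf{P}^+)$, and Theorem~\ref{thm:main} applies.

In case (ii), no $\varsigma_j$ increases and a summand is dropped, so $\mathcal{T}^+(\mathbf{P}^+)\leq\mathbf{P}^+$. By Lemma~\ref{lem:opt} the iterates are nonincreasing and positive semidefinite, hence convergent.\hfill$\square$

\end{document}
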